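# Structure Learning with Side Information: A Phase Transition in Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Related networks often have part of their structure in common, so that data from one network is side information for the others. This paper determines how far such side information can reduce the number of samples needed from each network. There are $m$ Ising models on $p$ vertices, with maximum degree $\Delta\ge3$ and couplings of magnitude at most $\lambda$. They induce the same subgraph on a known cluster of vertices, their remaining edges are arbitrary, and the shared subgraph is to be recovered. One graph alone requires $\Theta(\log p)$ samples. The value of the other graphs is shown to change abruptly at the tree uniqueness threshold. If $(\Delta-1)\tanh\lambda\le1$, a constant number of samples from each of polynomially many graphs suffices. If $(\Delta-1)\tanh\lambda>1$, every decoder needs $\Omega(\log p)$ samples per graph, even when given $\exp(p^{1/21})$ graphs. The necessary condition is information-theoretic, and it holds even when all couplings equal the known value $\lambda$. The two conditions give the optimal order of the sample complexity for every $\Delta$ and $\lambda$, including the critical point.

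## 1 Introduction

A graphical model describes the conditional dependencies among random variables by a graph, and structure learning recovers that graph from samples. In many applications the data come from a collection of related models. Gene networks of different patients may contain a common pathway, and brain networks of different subjects may agree on one region. Samples from any single network are then scarce, while the number of networks can be large.

Sihag and Tajer [2019] formalized this situation through Ising models that induce identical subgraphs on a known cluster. Their premise is that similar graphs can substantially reduce the sample complexity of structure learning. In the worst case, however, a second graph may only double the sample size, and edges outside the shared part must be learned from each graph's own data. A gain in order must therefore concern the *shared* subgraph and come from *many* graphs.

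Whether such a gain exists is not obvious. The private edges of each graph create dependencies inside the cluster that can imitate shared edges. These confounders differ from graph to graph, and $o(\log p)$ samples are too few to locate them. We ask whether the shared structure can be learned when none of the individual graphs can.

### 1.1 Related Work

For one bounded-degree Ising model with couplings bounded away from zero and infinity, $\Theta(\log p)$ samples are necessary and sufficient at every temperature (Santhanam and Wainwright [2012], Bresler et al. [2013]). Scarlett and Cevher [2016] give necessary conditions for approximate recovery. Bento and Montanari [2009] show that several simple algorithms fail at low temperature, and that two-edge paths can imitate an edge. Bresler [2015] gives an efficient algorithm for all temperatures. Thus, for a single graph, the uniqueness threshold is neither a statistical nor a computational barrier.

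Joint estimators for related models are proposed in Danaher et al. [2014] and Guo et al. [2015]. Sihag and Tajer [2019, 2023] bound the sample complexity of recovering a pair of similar graphs. The closest work is Varici et al. [2021], which seeks only the shared subgraph of a pair. Kim and Park [2026] study transfer from auxiliary Ising data to a target model.

Xie and Honorio [2022] use a constant number of samples per graph. They assume that all graphs lie inside one sparse graph, together with incoherence and centering conditions, so arbitrary private edges are excluded. Limits of multitask learning are studied in a different setting by Hanneke and Xu [2026]. The difficulty caused by a new nuisance parameter in every group of observations goes back to Neyman and Scott [1948].

### 1.2 Contributions

We show that polynomially many graphs remove the factor $\log p$ if and only if $(\Delta-1)\tanh\lambda\le1$. Beyond this threshold, even a stretched-exponential number of graphs saves at most a constant factor. To our knowledge, neither direction was known.

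The sufficient condition comes from a polynomial of bounded degree that tests for an edge without locating the private neighbors of its endpoints. It builds on the conditional independence tests of Bresler et al. [2013], the influence bound of Bresler [2015], and the recursion of Weitz [2006]. Related bounds at the critical point appear in Chen et al. [2025].

The necessary condition comes from two ensembles of bounded-degree ferromagnets whose moments agree to an order polynomial in $p$. Several ingredients are borrowed: moment matching (Lepski et al. [1999], Cai and Low [2011]), random regular gadgets (Sly [2010]), interpolation in an edge weight (Jaeger et al. [1990]), and tuning gadgets by contractions (Bezáková et al. [2018]). The new step is a convergent scheme that cancels the statistical trace of a confounder by mixing in rare graphs with long-range order.

## 2 Graph Model

Consider simple undirected graphs $\mathcal G_i=(V,E_i)$, $i\in\{1,\dots,m\}$, on $V=\{1,\dots,p\}$, each with maximum degree at most $\Delta\ge3$. A sample from $\mathcal G_i$ is a vector in $\{-1,1\}^p$ with distribution

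$$f_i(x)=\frac1{Z_i}\exp\Big(\sum_{(u,v)\in E_i}\lambda_i^{uv}x_ux_v\Big),\tag{1}$$

where each edge is counted once. The couplings satisfy $\alpha\le|\lambda_i^{uv}|\le\lambda$. The parameters $\Delta$ and $0<\alpha\le\lambda$ are known and do not vary with $p$. The equation $(\Delta-1)\tanh\lambda=1$ defines the threshold for uniqueness of the Gibbs measure on the infinite $\Delta$-regular tree.

## 3 Shared Structure Learning with Side Information

### 3.1 Graph Similarity Model

Fix a known cluster $V_c\subset V$ of $q\ge2$ vertices.

**Definition 1.** The class $\mathcal I$ consists of all $m$-tuples of models (1) whose graphs induce the same edge set $E_c$ on $V_c$. Edges with an endpoint outside $V_c$ are called *private*.

**Definition 2.** The subclass $\mathcal I^+$ requires all couplings to be positive. The subclass $\mathcal I^=\subseteq\mathcal I^+$ requires all couplings to equal $\lambda$.

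The class $\mathcal I^=$ is the degree-bounded, $m$-graph version of the model of Sihag and Tajer [2019]. In $\mathcal I$, even a shared edge may change its weight and sign between graphs.

### 3.2 Recovery Criterion and Figure of Merit

A decoder receives $n$ samples from each graph, all independent, and returns an edge set $\hat E_c$. For an integer distortion level $d\ge0$, its maximal probability of error is

$$\mathsf P(\mathcal I,d)\triangleq\sup_{\mathcal I}\ \mathbb P\big[\,|E_c\triangle\hat E_c|>d\,\big],\tag{2}$$

and similarly for the subclasses. The *sample complexity* $n^*$ of a class is the least $n$ for which some decoder has error at most $1/4$ with $d=0$.

## 4 Sample Complexity: Main Results

Table 1 summarizes the results. Its first row follows from the known results for one graph.

*Table 1: Sample complexity $n^*$ of each of $\mathcal I,\mathcal I^+,\mathcal I^=$, for $q=\lfloor\eta p\rfloor$ with $\eta\in(0,1)$ fixed and $p$ large. The constant $a$ is that of Theorem 1.*

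| Number of graphs | $(\Delta-1)\tanh\lambda\le1$ | $(\Delta-1)\tanh\lambda>1$ |
|---|---|---|
| $m=O(1)$ | $\Theta(\log p)$ | $\Theta(\log p)$ |
| $p^{a+1}\le m\le\exp(p^{1/21})$ | $\Theta(1)$ | $\Theta(\log p)$ |
| $m\ge65^p$ | at most $4$ | at most $4$ |

### 4.1 Sufficient Conditions

**Theorem 1** (Up to the threshold). *Let $(\Delta-1)\tanh\lambda\le1$. There are constants $n_0,a,C$, depending only on $(\Delta,\alpha,\lambda)$, such that for every $\delta\in(0,1)$, if*

$$n\ge n_0\qquad\text{and}\qquad m\ge p^a\log(q/\delta),$$

*then a decoder running in time polynomial in $p$ and $m$ achieves $\mathsf P(\mathcal I,0)\le\delta$. For $\mathcal I^+$, the second condition can be replaced by $m\ge Cp^{2\Delta}\log(q/\delta)$.*

The decoder averages one statistic per graph and never reconstructs a private edge. With exponentially many graphs, no restriction on $\lambda$ is needed.

**Proposition 1.** *For every $\lambda$, there is $C=C(\Delta,\alpha,\lambda)$ such that $n=4$ and $m\ge C\,64^p\log(q/\delta)$ suffice for $\mathsf P(\mathcal I,0)\le\delta$.*

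### 4.2 Necessary Conditions

**Theorem 2** (Beyond the threshold). *Let $(\Delta-1)\tanh\lambda>1$. There are constants $c,s_0>0$, depending only on $(\Delta,\lambda)$, with the following property. Suppose that $4d+2\le q$ and $s\triangleq\lfloor(p-q)/(2d+1)\rfloor\ge s_0$. If $n\le c\log s$, then every decoder satisfies*

$$\mathsf P(\mathcal I^=,d)\ \ge\ \frac12\Big(1-(2d+1)\,m\,e^{-s^{1/20}}\Big).\tag{3}$$

We note three features of this bound.

1. **Exact recovery.** For $d=0$ it applies already to a cluster of two vertices. Deciding on one shared edge then costs as many samples per graph, up to a constant, as learning every graph in full.
2. **Approximate recovery.** For $q=\lfloor\eta p\rfloor$, tolerating $d\le p^{1-\epsilon}$ errors still requires $n=\Omega(\log p)$ when $m\le\exp(p^{\epsilon/21})$.
3. **Edge-bounded graphs.** For $d=0$, the graphs in the proof have $o(\sqrt p)$ edges. Restricting each graph to $k\ge\sqrt p$ edges therefore does not help.

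The proof starts from a shared edge and a private gadget that imitates it. The gadget cannot be located in one small data set, but it leaves a trace that accumulates over graphs. We cancel the trace with rare graphs in which many vertices are correlated with the gadget, which is where long-range order is needed. These graphs leave traces of their own, and those are cancelled in turn.

A polynomial number of graphs cannot in general be avoided in Theorem 1.

**Proposition 2.** *If $\tanh\alpha\le\tanh^2\lambda$, then $\mathsf P(\mathcal I^+,0)\le1/4$ requires $m\ge\frac14\,8^{-n/2}\sqrt{p-q}$.*

A single model (1) can be recovered with probability $3/4$ from $O(\log p)$ samples (Santhanam and Wainwright [2012, Theorem 3(b)]). Together with Theorems 1 and 2, this gives the following.

**Corollary 1** (Optimal Sample Complexity). *Let $q=\lfloor\eta p\rfloor$ with $\eta\in(0,1)$ fixed, and let $p^{a+1}\le m\le\exp(p^{1/21})$. For each of $\mathcal I,\mathcal I^+,\mathcal I^=$, as $p\to\infty$,*

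$$n^*=\begin{cases}\Theta(1),&(\Delta-1)\tanh\lambda\le1,\\ \Theta(\log p),&(\Delta-1)\tanh\lambda>1.\end{cases}$$

*The second case holds throughout $1\le m\le\exp(p^{1/21})$.*

## 5 Conclusion

We have characterized the worst-case value of side information for learning a subgraph shared by many Ising models. Up to and including the uniqueness threshold, polynomially many graphs make the sample size per graph independent of the dimension. Beyond it, they save only a constant factor.

Two quantitative questions remain open. One is the smallest exponent $a$ in Theorem 1. The other is the number of graphs needed beyond the threshold for fixed $n\ge4$, which we have placed between $\exp(p^{1/21})$ and $e^{O(p)}$.

# Supplementary Material

Throughout, $b\triangleq\Delta-1$.

## A Proofs of Sufficient Conditions

### A.1 Summability of Covariances

**Lemma 1.** *There is $A=A(\Delta)\ge1$ such that the following holds. In every Ising model with maximum degree at most $\Delta$, couplings satisfying $b\tanh|\lambda^{uv}|\le1$, and arbitrary real external fields, each vertex $u$ satisfies*

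$$\sum_w\operatorname{Cov}(X_u,X_w)^6\le A.$$

*Proof.* Let $H_w=\operatorname{atanh}\mathbb EX_w$. Suppose $w$ has field $h_w$ and neighbors $z_1,\dots,z_k$. Changing the spin of $w$ on one incident edge at a time, as in Weitz [2006], gives

$$H_w=h_w+\sum_{l=1}^k\operatorname{atanh}\big(\tanh\lambda^{wz_l}\tanh H^{(l)}_{z_l}\big).\tag{4}$$

Here $H^{(l)}$ refers to the model with $w$ deleted, with $\lambda^{wz_j}$ added to the field at $z_j$ for $j<l$ and subtracted from it for $j>l$.

Put $g(y)=\operatorname{atanh}(b^{-1}\tanh y)$. As a function of $H^{(l)}_{z_l}$, a summand of (4) has derivative at most $g'$ in absolute value. The function $g'$ is even and decreasing on $[0,\infty)$. Hence a change of at most $y$ in $H^{(l)}_{z_l}$ changes the summand by at most $2g(y/2)$.

The function $y-2bg(y/2)$ is strictly increasing and unbounded, and it equals $(1-b^{-2})y^3/12+O(y^5)$ near zero. For $h\in(0,1]$, the solution of $y=h+2bg(y/2)$ therefore satisfies $y\le Ch^{1/3}$.

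Now change every field by at most $h$. By (4) and induction on the number of vertices, $H_w$ changes by at most $y$ whenever $w$ has degree at most $b$. The induction applies because each $z_l$ has degree at most $b$ after $w$ is deleted. One more use of (4) shows that every $H_w$, and so every mean, changes by at most $2y$.

Fix a nonempty vertex set $W$. Let $\sigma_w$ be the sign of $\operatorname{Cov}(X_u,X_w)$, and set $Y=\sum_{w\in W}\sigma_w(X_w-\mathbb EX_w)$. The derivative of $\log\mathbb Ee^{\pm hY}$ in $h$ is the mean of $\pm Y$ after such a change of fields. Thus $\mathbb Ee^{\pm hY}\le\exp(2C|W|h^{4/3})$. Taking $h=|W|^{-3/4}$ gives

$$\sum_{w\in W}|\operatorname{Cov}(X_u,X_w)|=\mathbb E[X_uY]\le\mathbb E|Y|\le2e^{2C}|W|^{3/4}.$$

The $j$-th largest absolute covariance is therefore $O(j^{-1/4})$, and the sixth powers are summable. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

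Fix one model (1) and a vertex $u$ with neighborhood $\mathcal N(u)$. For $u\notin S$ and $w\notin S\cup\{u\}$, define

$$\iota(w|S)=\sum_x\mathbb P[X_S=x]^4\operatorname{Cov}(X_u,X_w\mid X_S=x)^2\in[0,1].$$

Given four independent samples $X^1,\dots,X^4$, this is the expectation of

$$\tfrac14\,\mathbf 1\{X_S^1=X_S^2=X_S^3=X_S^4\}\,(X_u^1-X_u^2)(X_w^1-X_w^2)(X_u^3-X_u^4)(X_w^3-X_w^4),\tag{5}$$

which is at most $4$ in absolute value. Set $I(w|S)=\iota(w|S)^3$ and $\Gamma(S)=\sum_{w\notin S\cup\{u\}}I(w|S)$.

**Lemma 2.** *Let $b\tanh\lambda\le1$. There is $I_0=I_0(\Delta,\alpha,\lambda)\in(0,1)$ such that, whenever $|S|\le\Delta$:*

1. *$\Gamma(S)\le A$;*
2. *if $\mathcal N(u)\subseteq S$, then $\Gamma(S)=0$;*
3. *otherwise, $I(w|S)\ge I_0$ for some $w\in\mathcal N(u)\setminus S$.*

*Proof.* Jensen's inequality gives $I(w|S)\le\mathbb E[\operatorname{Cov}(X_u,X_w\mid X_S)^6]$. Conditioning only introduces external fields, so Lemma 1 proves the first claim. The second is the Markov property.

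For the third, condition on a value of $X_S$ that has probability at least $2^{-\Delta}$. Put $Y=\sum_{w\in\mathcal N(u)}\lambda^{uw}X_w$ and $\kappa=\cosh^{-2}(\lambda\Delta)$. Every spin has variance at least $\kappa$ given all the others, and $\tanh'\ge\kappa$ on $[-\lambda\Delta,\lambda\Delta]$. Hence

$$\operatorname{Cov}(X_u,Y)=\operatorname{Cov}(\tanh Y,Y)\ge\kappa\operatorname{Var}Y\ge\kappa^2\alpha^2.$$

Some $w\in\mathcal N(u)\setminus S$ therefore has $|\operatorname{Cov}(X_u,X_w)|\ge\kappa^2\alpha^2/(\lambda\Delta)$. ∎

**Proof of Theorem 1.** Choose an integer $R$ with $(\Delta+1)A^\Delta(1-I_0/A)^R\le I_0^\Delta/3$. For distinct $u,v\in V_c$, define

$$T=\sum_{j=0}^{\Delta}\ \sum_{(w_1,\dots,w_j)}\Big(1-\frac{\Gamma(S_j)}A\Big)^R\ \prod_{l=1}^jI(w_l|S_{l-1}).\tag{6}$$

The inner sum runs over sequences of distinct vertices of $V\setminus\{u,v\}$, and $S_l=\{w_1,\dots,w_l\}$. All terms are nonnegative.

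If $(u,v)\notin E_c$, Lemma 2 lets us list $\mathcal N(u)$ so that each factor $I(w_l|S_{l-1})$ is at least $I_0$. Since $\Gamma(\mathcal N(u))=0$, this term alone gives $T\ge I_0^\Delta$.

If $(u,v)\in E_c$, every $S_j$ misses the neighbor $v$, so $\Gamma(S_j)\ge I_0$. Summing successively over $w_j,\dots,w_1$ shows that the products of length $j$ total at most $A^j$. Thus $T\le I_0^\Delta/3$.

Each term of (6) has at most $\Delta+R$ factors, each affine in the quantities $I$. By (5), each factor has an unbiased estimate from twelve samples. Using separate samples for separate factors gives an unbiased estimate $\hat T$ from $n_0=12(\Delta+R)$ samples, with $|\hat T|=O(p^{\Delta+R})$.

The decoder averages $\hat T$ over the $m$ graphs and declares an edge if the average is below $2I_0^\Delta/3$. The two bounds on $T$ hold in every graph. By Hoeffding's inequality and a union bound over pairs, $m=O(p^{2(\Delta+R)}\log(q/\delta))$ graphs suffice. The sum (6) has polynomially many terms.

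It remains to treat $\mathcal I^+$. Let $\pi_{\pm\pm}$ be the law of $(X_u,X_v)$ given all other spins. Under this law,

$$\operatorname{Cov}(X_u,X_v)=4\pi_{+-}\pi_{-+}\big(e^{4\lambda^{uv}}-1\big).\tag{7}$$

This vanishes for a non-edge and is bounded away from zero for an edge. In a ferromagnet, the conditional means of $X_u$ and $X_v$ increase with the other spins. By the FKG inequality and the law of total covariance, $\operatorname{Cov}(X_u,X_v\mid X_S)$ is at least the minimum of (7).

So for an edge, $I(v|S)$ is bounded below uniformly over $|S|\le\Delta$. After enlarging $R$, we may replace $\Gamma(S_j)/A$ in (6) by $I(v|S_j)$. Then $|\hat T|=O(p^\Delta)$, which proves the last claim. ∎

**Proof of Proposition 1.** Take $S=V\setminus\{u,v\}$. By (7) and $\sum_x\mathbb P[X_S=x]^4\ge8^{-p}$, the quantity $\iota(v|S)$ is zero for a non-edge and $\Omega(8^{-p})$ for an edge. Average (5) over the graphs and apply Hoeffding's inequality. ∎

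## B Proofs of Necessary Conditions

Write $\theta=\tanh\lambda$. Implied constants depend only on $(\Delta,\lambda)$.

### B.1 Moment Matching

A *diagram* is a finite multigraph with two terminals $u,v$, in which every other vertex is labelled *visible*, *marked*, or *hidden*. Each edge $e=(w,w')$ has a parameter $\tau_e\in(-1,1]$, and the spins have law proportional to $\prod_e(1+\tau_ex_wx_{w'})$. Parameter $\theta$ corresponds to coupling $\lambda$, and parameter $1$ forces two spins to agree.

Draw $n$ independent configurations, and call $X_w\in\{-1,1\}^n$ the *word* at $w$. With indeterminates $t_S$, let

$$t(\sigma)=\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}t_S\,\chi_S(\sigma),\qquad\chi_S(\sigma)=\prod_{i\in S}\sigma_i.$$

A diagram $H$ defines a family $F(H)$ of polynomials in these indeterminates:

$$F(H)_{\sigma,\sigma'}=\mathbb E\Big[\mathbf 1\{X_u=\sigma,X_v=\sigma'\}\prod_{w\text{ visible}}(1+t(X_w))\prod_{w\text{ marked}}t(X_w)\Big].\tag{8}$$

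Extend $F$ linearly to finite real combinations $\nu=\sum a_kH_k$, and let $|\nu|=\sum|a_k|$. For a given integer $D\ge0$, write $\nu\equiv\nu'$ if $F(\nu)$ and $F(\nu')$ agree in all terms of total degree at most $D$.

We use two elementary rules.

- **Relabelling.** At any vertex, visible $=$ hidden $+$ marked, as an identity for $F$.
- **Attachment.** Suppose a new piece is joined to a diagram by one edge at $y$. By spin-flip symmetry, the law of the old spins is unchanged. The new spins multiplied by $x_y$ are independent of the old spins, and their law depends only on the piece and the joining edge. In particular, correlations multiply across cut edges.

For a diagram $H$ with no marks and at most $s$ visible vertices, define a distribution $P(H)$ on $s+2$ words. It records $X_u$ and $X_v$, places the visible words at uniformly random distinct positions among $s$, and fills the remaining positions with independent uniform words. Extend $P$ linearly.

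**Lemma 3.** *Let $\nu\equiv0$ be a combination of diagrams with no marks and at most $N$ visible vertices each. If $2^nN^2/s\le1/2$, then*

$$\|P(\nu)\|_1\le2^{n+1}\,(2^nN^2/s)^{(D+1)/2}\,|\nu|.$$

*Proof.* Consider a character of $\{-1,1\}^{n(s+2)}$ that involves exactly $j$ of the $s$ positions, through nonempty sets $S_1,\dots,S_j$. Let $\chi$ be its factor on the terminals. Its expectation under $P(H)$ is

$$\frac1{s(s-1)\cdots(s-j+1)}\sum_{(w_1,\dots,w_j)}\mathbb E\Big[\chi(X_u,X_v)\prod_{l=1}^j\chi_{S_l}(X_{w_l})\Big],$$

where the $w_l$ are distinct visible vertices. This is at most $(N/s)^j$ in absolute value.

The sum equals $\partial_{t_{S_1}}\cdots\partial_{t_{S_j}}\sum_{\sigma,\sigma'}\chi(\sigma,\sigma')F(H)_{\sigma,\sigma'}$ at $t=0$. The corresponding Fourier coefficient of $P(\nu)$ therefore vanishes when $j\le D$. For each $j$ there are at most $4^n(2^ns)^j$ such characters. Cauchy–Schwarz and Parseval give

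$$\|P(\nu)\|_1^2\le4^n|\nu|^2\sum_{j>D}(2^nN^2/s)^j,$$

which implies the claim. ∎

**Proof of Proposition 2.** An edge of parameter $\theta^2$ and a two-edge path with parameters $\theta$ give the same law on their terminals. Both are allowed in $\mathcal I^+$. Place the terminals in $V_c$, and place the midpoint uniformly outside $V_c$, independently in each graph.

Apply Lemma 3 with $D=0$, $N=1$, and $s=p-q$. The total variation distance per graph is at most $2\cdot8^{n/2}/\sqrt s$, and this bound is trivial if $2^n/s>1/2$. Error at most $1/4$ requires $m$ times this distance to be at least $1/2$. ∎

### B.2 Gadgets

From now on, $b\theta>1$.

A *block* is a simple graph with two terminals, all couplings $\lambda$, maximum degree at most $\Delta$, and terminal degrees at most $b$. Summing out its interior leaves a coupling between the terminals, called its *strength*. A block is *indirect* if its terminals are not adjacent. A *link* is an indirect block with terminal degrees at most one. The edgeless link has strength zero.

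Strengths add in parallel, and their hyperbolic tangents multiply in series. A path with $j$ edges has strength $\lambda_j\triangleq\operatorname{atanh}(\theta^j)$. Extending a block of strength $z$ by one edge at each end gives a link of strength

$$\phi(z)=\operatorname{atanh}(\theta^2\tanh z).$$

On $[0,\infty)$, the map $\phi$ is increasing, concave, subadditive, and $\theta^2$-Lipschitz. Also $\phi(\lambda_j)=\lambda_{j+2}$.

**Lemma 4.** *There is an indirect block $K_0$, of strength $J\ge\lambda$, such that for every $\varepsilon\in(0,1/2)$:*

1. *each number in $[0,\lambda_5]$ is within $\varepsilon$ of the strength of a link with $O(\log(1/\varepsilon))$ vertices;*
2. *$J$ is within $\varepsilon$ of the strength of a block $K_1$ with adjacent terminals and $O(\log(1/\varepsilon))$ vertices.*

*Proof.* Say that a finite set *$r$-covers* an interval if each point of the interval lies in $[y,y+r]$ for some $y$ in the set. We use the following observation.

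$(*)$ Suppose finitely many link strengths $\phi(z)$-cover $[0,z]$. Then each number in $[0,\phi(z)]$ can be approximated within $\varepsilon$ by one link, and each number in $[0,z]$ by two parallel links, using $O(\log(1/\varepsilon))$ vertices.

Indeed, any $r\in[0,\phi(z)]$ equals $\phi(y+r')$, with $y$ one of the given strengths and $r'\in[0,\phi(z)]$. Iterating $k$ times and dropping the last remainder gives a link with $O(k)$ vertices and error at most $\theta^{2k}\phi(z)$. The covering property then gives the statement for two links.

Let $\lambda_*=\phi(\lambda+\lambda_2)$. This is a link strength, with

$$\tanh\lambda_*=\frac{\theta^3}{1-\theta+\theta^2},\qquad\lambda_3\le\lambda_*\le\lambda_3+\lambda_4.$$

**Case 1: $\theta+\theta^2+\theta^3\ge1$.** Taking hyperbolic tangents shows that this condition is equivalent to $\lambda\le2\lambda_2$, and also to $\lambda_2-\lambda_4\le\lambda_*$. Applying $\phi$ to the former gives $\lambda_3\le2\lambda_4$. The link strengths $0,\lambda_4,\lambda_3,\lambda_*,\lambda_2$ thus have consecutive gaps at most $\lambda_4$. So $(*)$ applies with $z=\lambda_2$ and proves part 1.

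Put each of these links in parallel with a two-edge path. The resulting strengths run from $\lambda_2<\lambda$ to $2\lambda_2\ge\lambda$, so one of them is a number $J\in[\lambda,\lambda+\lambda_4]$. Take that block as $K_0$. Take $K_1$ to be an edge in parallel with a link approximating $J-\lambda$.

**Case 2: $\theta+\theta^2+\theta^3<1$.** Then $\theta<0.55$. Put $\gamma=1/\theta+\theta/3$. Sum the inequalities

$$\frac{\theta^{4i+1}}{4i+1}+\frac{\theta^{4i+3}}{4i+3}\le\gamma\,\frac{\theta^{4i+2}}{2i+1}\qquad(i\ge0)$$

to obtain $\lambda\le\gamma\lambda_2$. Concavity of $z\mapsto\operatorname{atanh}(\theta\tanh z)$ then gives $\lambda_2\le\gamma\lambda_3$. Since $1/\theta<b$,

$$\lambda-b\lambda_2\le\theta\lambda_2/3\le\tfrac25\lambda_3.\tag{9}$$

We *bridge* two parallel two-edge paths by joining their midpoints with a block whose terminal degrees are at most $b-1$. Summing over the midpoints shows that a bridge of strength $z$ raises the total strength by

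$$\beta(z)=\tfrac12\log\big(1+\tanh^2(2\lambda)\tanh z\big).$$

This function is increasing, concave, and $\frac12$-Lipschitz, and $\beta(z)\le2\theta^2\tanh z$. For $\beta_*=\beta(\lambda+\lambda_2)$, we have

$$\tanh\beta_*=\frac{2\theta^3}{1-\theta+3\theta^2+3\theta^4-\theta^5+\theta^6}\ge\kappa\theta^3,\qquad\kappa\triangleq\frac2{1-\theta+4\theta^2}\ge1.$$

Convexity of $\operatorname{atanh}$ gives $\beta_*\ge\kappa\lambda_3$, and likewise $\lambda_*\ge(1+\theta/3)\lambda_3$. If $\theta\le1/4$, then $\kappa\ge2$. If $\theta\ge1/4$, then $\kappa\ge1/\theta-2$, since this is equivalent to $(4\theta-1)(2\theta^2-\theta+1)\ge0$.

For $0\le i\le b-1$, put $i$ two-edge paths in parallel with $b-i$ links, each of strength $0$, $\lambda_3$, or $\lambda_*$. Bridge $\lfloor i/2\rfloor$ disjoint pairs of the paths with strength $0$, $\lambda$, or $\lambda+\lambda_2$. Bridges occur here only if $b\ge3$, so the degree bounds hold.

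Raising a bridge by one step adds at most $2\lambda_3$, and raising a link by one step adds at most $\lambda_3$. At least one link is present. These strengths therefore $\lambda_3$-cover an interval that starts at $i\lambda_2$ and has length

$$\lfloor i/2\rfloor\beta_*+(b-i)\lambda_*+\lambda_3\ \ge\ \big(\lfloor i/2\rfloor\kappa+b-i+1+\theta/3\big)\lambda_3\ \ge\ \gamma\lambda_3\ \ge\ \lambda_2.$$

For the middle inequality, note that $\lfloor i/2\rfloor\kappa+b-i+1$ is at least $b$ if $i\le1$ or $\kappa\ge2$, and at least $\kappa+2\ge1/\theta$ otherwise.

Include also the block of $b$ two-edge paths. Then finitely many indirect blocks $\lambda_3$-cover $[0,b\lambda_2+\lambda_3]$, which contains $[0,\lambda]$ by (9). Applying $\phi$, finitely many links $\lambda_5$-cover $[0,\lambda_3]$. So $(*)$ applies with $z=\lambda_3$ and proves part 1.

For part 2, $K_1$ will be an edge in parallel with two links if $b\ge3$, and with one link if $b=2$. By $(*)$, it suffices to find an indirect block with $J-\lambda$ in $[0,\lambda_3]$ or $[0,\lambda_5]$, respectively.

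- *$b\ge3$ and $b\lambda_2\ge\lambda$.* Apply the covering property to the point $\lambda+\lambda_3$.
- *$b\ge3$ and $b\lambda_2<\lambda$.* Here $\gamma>3$, so $\theta<1/2$. Take $b$ two-edge paths, and bridge one pair by $k$ parallel two-edge paths, for $k=0,\dots,b-1$. Each step adds at most $2\theta^4\le\lambda_3$. By concavity, $\beta((b-1)\lambda_2)\ge\frac{b-1}{b+2}\beta_*\ge\frac25\lambda_3$. By (9) some $k$ reaches $\lambda$, and we take the first.
- *$b=2$.* Here $2\lambda_2<\lambda$, whereas
$$\tanh\big(2\lambda_2+\beta(\lambda_3)\big)-\theta=\frac{\theta(2\theta-1)(1-\theta^4)}{1+\theta^4+2\theta^5}>0.$$
Bridge two paths by links whose strengths run from $0$ to $\lambda_3$ in steps of at most $\lambda_5$. Take the first resulting block that reaches $\lambda$. ∎

The second gadget supplies long-range order.

**Lemma 5.** *There is $\epsilon_0>0$ such that, for every large even $M$, there is a simple graph $\mathcal A$ with $B\in[M,\Delta M]$ vertices, maximum degree $\Delta$, and the following property. It has a root $r$ and a set of other vertices called ports, the root and ports all of degree two. With all couplings equal to $\lambda$, the correlations $c_y=\mathbb E[x_rx_y]\ge0$ satisfy*

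$$\sum_{y\text{ port}}c_y\ge\epsilon_0B.$$

*Proof.* We use two published facts.

First, for fixed $\theta'\in(1/b,1)$, bond percolation with retention probability $\theta'$ on a random simple $\Delta$-regular graph on $M$ vertices has a component with $\Omega(M)$ edges, with probability tending to one (Janson [2009, Theorem 3.9 and (1.1)]).

Second, on any graph with couplings $\lambda$, the correlation $\mathbb E[x_rx_y]$ is at least the probability that $r$ and $y$ are connected in $\theta$-percolation. This follows from the Edwards–Sokal identity and the comparison inequality for random-cluster measures (Grimmett [2006, Theorems 1.16 and 3.21]).

Choose $\xi\in(0,1)$ with $\theta'=(1-\xi)\theta+\xi\theta^2>1/b$. Fix a regular graph in which the large component occurs with probability at least $1/2$. Subdivide each edge independently with probability $\xi$, and then perform $\theta$-percolation.

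Call an original edge open if all its pieces survive. The open edges form a $\theta'$-percolation. Given the open edges, each is subdivided independently with probability $\xi\theta^2/\theta'$. The expected number of connected pairs of subdivision vertices is therefore $\Omega(M^2)$.

By averaging, some fixed subdivision has a subdivision vertex $r$ that is connected to $\Omega(M)$ others in expectation. Take all the other subdivision vertices as ports. ∎

### B.3 Correction Steps

For large $s$, fix $\mathcal A$ and the parameters

$$D=\lfloor s^{1/19}\rfloor,\qquad B=\Theta(s^{2/9}),\qquad\omega=D^2B^{-3/2}.$$

Then

$$\omega B=\frac{D^4}{\omega B^2}=\Theta(s^{-1/171}).\tag{10}$$

Take $K_0$ and $K_1$ from Lemma 4 with $\varepsilon=\omega$. Finitely many factors $e^{O(n)}$ appear below, with constants independent of $s$. We choose $c$ so that $n\le c\log s$ makes each of them at most $s^{1/200}$, and then take $s_0$ large.

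A diagram is *admissible* if:

- it is simple and has maximum degree at most $\Delta$;
- its terminals have degree at most two and are joined by a *central edge* of parameter $\tanh J$;
- all its other edges have parameter $\theta$.

It is *plain* if, in addition, all its non-terminal vertices are visible. Define the *weight* by

$$\|H\|=\omega^{\#\text{marked}}(1+\omega)^{\#\text{hidden}},\qquad\Big\|\sum a_kH_k\Big\|=\sum|a_k|\,\|H_k\|.$$

Expanding hidden $=$ visible $-$ marked preserves $F$ and does not increase the weight.

**Lemma 6.** *Let $H$ be an admissible diagram together with at most three extra edges. Suppose their parameters lie in $[-\tanh J,1]$ and at most one is negative. Then there are admissible diagrams $H_k$ and coefficients with $\sum|a_k|=e^{O(n)}$ such that:*

1. *each $H_k$ has the labelled vertices of $H$ and $O(n)$ additional hidden vertices;*
2. *the joint law of the words of $H$ is the combination, with coefficients $a_k$, of their joint laws in the $H_k$;*
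3. *vertices of $H$ that meet no extra edge keep their degrees.*

*Proof.* We first repair the degrees, inserting the extra edges one at a time. Suppose an end is to be attached at $w$. If $w$ has no non-central edge, attach it directly. Otherwise create a hidden vertex $w'$, move one non-central edge from $w$ to $w'$, join $w$ to $w'$ with parameter $1$, and attach the new end at $w'$.

This preserves the law, leaves the degree of $w$ unchanged, and gives $w'$ degree three. It remains to replace the extra edges and the new edges of parameter $1$, which number at most nine.

By Lemma 4, there are links with $O(n)$ vertices whose strengths have hyperbolic tangents $\tau_0<\dots<\tau_n$, with gaps at least $\theta^5/(2n)$. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for these nodes. The sum of the absolute values of all their coefficients is at most

$$\sum_{k=0}^n\frac{2^n(2n/\theta^5)^n}{k!\,(n-k)!}\le(8e/\theta^5)^n.\tag{11}$$

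Let $\mu_\tau$ be the law of all words when one chosen edge has parameter $\tau$ and all other parameters are nonnegative. Let $z$ be the correlation of its endpoints at $\tau=0$. Griffiths' inequality gives $z\in[0,1]$. Since $(1+z\tau)^n\mu_\tau$ is a polynomial of degree at most $n$ in $\tau$,

$$\mu_\tau=\sum_{k=0}^na_k(\tau)\,\mu_{\tau_k},\qquad a_k(\tau)=\ell_k(\tau)\Big(\frac{1+z\tau_k}{1+z\tau}\Big)^n.\tag{12}$$

By (11), both $\sum|a_k(\tau)|$ and $\sum|a_k'(\tau)|$ are $e^{O(n)}$ on $[-\tanh J,1]$.

An edge of parameter $\tau_k$ can be replaced by the corresponding link with hidden interior. Apply (12) and this replacement to the at most nine edges, starting with the negative one. Links are indirect, so the resulting diagrams are simple. ∎

For a plain diagram $G$ and $i\in\{0,1\}$, let $G^{(i)}$ be obtained by replacing the central edge with $K_i$, whose interior is visible. Both are simple graphs of maximum degree at most $\Delta$ with all couplings $\lambda$. The terminals are adjacent in $G^{(1)}$ and not in $G^{(0)}$.

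The next lemma shows that a plain diagram can be placed under either hypothesis at small cost.

**Lemma 7.** *For plain $G$ and $i\in\{0,1\}$, we have $G^{(i)}\equiv G+\mathcal R_i(G)$, where $\mathcal R_i(G)$ is a combination of admissible diagrams with $\|\mathcal R_i(G)\|\le1/2$. Each of these diagrams has at most $3B^2$ more vertices than $G$.*

*Proof.* Expand each of the $g=O(\log s)$ interior vertices of $K_i$ as hidden $+$ marked.

Consider a term with at least one mark. It has the same $F$ as the disjoint union of $G$ and the labelled block $K_i$, whose own terminals $u',v'$ are hidden, together with three extra edges. These are $(u,u')$ and $(v,v')$ of parameter $1$, and $(u,v)$ of parameter $-\tanh J$, which cancels the central edge. By Lemma 6, all such terms can be replaced by admissible diagrams of total weight

$$e^{O(n)}(1+\omega)^g\big((1+\omega)^g-1\big)\le e^{O(n)}\omega\log s.$$

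The term with no marks has the same $F$ as $G$ with one extra edge $(u,v)$, of parameter $\tau$ with $|\tau|\le\omega$. Subtract (12) at $0$ from (12) at $\tau$, use the bound on the derivatives $a_k'$, and apply Lemma 6. This term then differs from $G$ by an admissible combination of weight at most $e^{O(n)}\omega$.

The two weights sum to at most $1/2$ for large $s$. ∎

The following lemma is the main step of the proof.

**Lemma 8.** *Let $G$ be admissible, with no hidden vertex and at least one mark. Then $G\equiv\mathcal R(G)$, where $\mathcal R(G)$ is a combination of admissible diagrams with $\|\mathcal R(G)\|\le\|G\|/2$. Each of these diagrams has at most $3B^2$ more vertices than $G$.*

*Proof.* **Step 1: Moving a mark.** Choose a marked vertex $w$. For $0\le k\le n$, form $H_k$ from $G$ by making $w$ hidden and joining it to the root of a hidden copy of $\mathcal A$. The joining edge is an extra edge of parameter $\tau_k$.

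For ports $y,y'$, form $H_k[y,y']$ as follows. Join port $y$ of this copy to the root of a second hidden copy $\mathcal A'$. Then join port $y'$ of $\mathcal A'$ to a new marked leaf $z$. Both new edges have parameter $\theta$. By the attachment rule,

$$\mathbb E\big[\chi_S(X_z)\mid\text{words of }G\big]=(\tau_k\theta^2c_yc_{y'})^{|S|}\chi_S(X_w).$$

Put $\Lambda_j=\big(\theta^jB^{-1}\sum_yc_y^j\big)^2$. Lemma 5 and Jensen's inequality give $\Lambda_j\ge(\theta\epsilon_0)^{2j}$. Let $\ell_{kj}$ be the coefficient of $\tau^j$ in $\ell_k$, and set $a_k=\sum_{j=1}^n\ell_{kj}/\Lambda_j$. Then $\sum_ka_k\tau_k^j=1/\Lambda_j$ for $1\le j\le n$, and (11) gives $\sum|a_k|=e^{O(n)}$. Every term of $t(X_w)$ is thus reproduced exactly:

$$F(G)=B^{-2}\sum_ka_k\sum_{y,y'}F(H_k[y,y']).\tag{13}$$

Apply Lemma 6 to each $H_k$. It preserves joint laws and the degrees of the ports, so its identity remains valid after pieces are attached at the ports. After renaming, (13) therefore holds with *admissible* $H_k$, each having $B+O(n)$ hidden vertices and one mark fewer than $G$. Since $\omega B\le1$,

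$$\sum_k|a_k|\,\|H_k\|\le e^{O(n)}\|G\|/\omega.\tag{14}$$

Fix one $H=H_k$ for the next two steps.

**Step 2: Making the second copy visible.** Let $H\langle y,y'\rangle$ be $H[y,y']$ with all of $\mathcal A'$ visible. Expanding the hidden vertices of $\mathcal A'$ writes $H[y,y']$ as $H\langle y,y'\rangle$ plus an admissible combination of weight

$$\omega\big((1+\omega)^B-1\big)\|H\|\le2\omega^2B\|H\|.\tag{15}$$

**Step 3: Representing all pairs of ports at once.** For $\rho,\rho'\in[0,1]$, build a random diagram from $H$. At each port $y$, independently with probability $\rho$, attach a visible copy of $\mathcal A$ by an edge to its root. At each port of each such copy, independently with probability $\rho'$, attach a visible leaf. All new edges have parameter $\theta$. Every outcome is admissible, has weight $\|H\|$, and has at most $2B^2$ new vertices.

Let $\Psi$ be the integrand in (8) for $H$. By the attachment rule, the mean of $F$ over the random diagram is

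$$\Phi(\rho,\rho')=\mathbb E\Big[\Psi\prod_y\big(1+\rho\,(Q_{\rho'}(X_y)-1)\big)\Big],$$

where

$$Q_{\rho'}(\sigma)=\mathbb E\Big[\prod_{w'\in\mathcal A'}(1+t(X_{w'}))\prod_{y'}\big(1+\rho'\,t(X_{z(y')})\big)\ \Big|\ X_y=\sigma\Big].$$

The last expectation refers to one attached copy $\mathcal A'$ with a leaf $z(y')$ at every port.

The polynomial $Q_{\rho'}-1$ has no constant term in $t$, and each power of $\rho'$ comes with a factor $t$. Hence every coefficient of $\Phi$ of degree at most $D$ in $t$ has degree at most $D$ in each of $\rho$ and $\rho'$. Moreover,

$$\partial_\rho\partial_{\rho'}\Phi(0,0)=\sum_{y,y'}F(H\langle y,y'\rangle).$$

Markov's polynomial inequality gives $|f'(0)|\le2D^2\max_{[0,1]}|f|$ for every $f$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1]$ of total variation at most $2D^2$ represents $f\mapsto f'(0)$ on these polynomials. Integrate $\Phi$ against this measure in both variables. This shows that $\sum_{y,y'}H\langle y,y'\rangle$ is equivalent under $\equiv$ to a combination of the finitely many outcomes, of weight at most $4D^4\|H\|$.

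Substituting this bound and (15) into (13), and using (14) and (10), gives

$$\|\mathcal R(G)\|\le e^{O(n)}\Big(\omega B+\frac{D^4}{\omega B^2}\Big)\|G\|\le\frac12\|G\|.$$

At most $2B^2+B+O(n)\le3B^2$ vertices have been added. ∎

### B.4 Ensemble Construction and Proof of Theorem 2

We maintain nonnegative combinations $\pi_0,\pi_1$ of plain diagrams, and a signed combination $\nu$ of admissible diagrams, such that

$$\pi_1^{(1)}-\pi_0^{(0)}+\nu\equiv0.\tag{16}$$

The superscripts act term by term. Let $G_*$ consist of the central edge alone. Start with $\pi_0=\pi_1=G_*$ and $\nu=\mathcal R_0(G_*)-\mathcal R_1(G_*)$, so that $\|\nu\|\le1$.

In each round, expand all hidden vertices of $\nu$. Then treat each resulting term $aG$ once, as follows.

- If $G$ has a mark, replace the term by $a\mathcal R(G)$.
- If $G$ is plain and $a>0$, add $aG$ to $\pi_1$ and replace the term by $-a\mathcal R_1(G)$.
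- If $G$ is plain and $a<0$, add $|a|G$ to $\pi_0$ and replace the term by $-a\mathcal R_0(G)$.

By Lemmas 7 and 8, a round preserves (16) and at least halves $\|\nu\|$. Plain diagrams have weight one, so the total mass added over all rounds is at most $2$. Thus $|\pi_0|,|\pi_1|\ge1$ and $|\pi_0|+|\pi_1|\le4$.

Stop after $L=\lceil D\log_2(4/\omega)\rceil$ rounds and expand the hidden vertices once more. Terms with more than $D$ marks are equivalent to zero and may be discarded. In the remaining terms, substitute marked $=$ visible $-$ hidden. Now (16) holds with no marks and with

$$|\nu|\le2^{-L}(2/\omega)^D\le2^{-D}.$$

Every diagram in (16) has at most $N=3(L+2)B^2$ non-terminal vertices, and

$$2^nN^2/s=O\big(2^ns^{-1/171}\log^2s\big)\le1/4.$$

Lemma 3 applied to (16) gives

$$\big\|P(\pi_1^{(1)})-P(\pi_0^{(0)})\big\|_1\le5\cdot2^{n-D}+2^{-D}\le6\cdot2^{n-D}.$$

Normalize $\pi_i$ to a probability distribution $\bar\pi_i$. Both masses are at least one, so this at most doubles the $\ell_1$ distance. For large $s$, therefore,

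$$\operatorname{TV}\big(P(\bar\pi_1^{(1)}),\,P(\bar\pi_0^{(0)})\big)\le6\cdot2^{n-D}\le e^{-s^{1/20}}.\tag{17}$$

Finally, choose $2d+1$ disjoint pairs in $V_c$, and give each pair its own set of $s$ vertices outside $V_c$. Under hypothesis $i\in\{0,1\}$, do the following independently for each pair and each of the $m$ graphs. Draw $G$ from $\bar\pi_i$, identify the terminals of $G^{(i)}$ with the pair, and place its other vertices in the pair's set by a uniformly random injection. Leave all remaining vertices isolated.

Every outcome belongs to $\mathcal I^=$. Under hypothesis $0$, the set $E_c$ is empty. Under hypothesis $1$, it consists of the $2d+1$ pairs. The data for one pair in one graph have law $P(\bar\pi_i^{(i)})$. By (17), the two laws of the full data are within total variation distance $(2d+1)m\,e^{-s^{1/20}}$.

No estimate is within edit distance $d$ of both edge sets. The average of the two error probabilities is therefore at least the right side of (3), and so is the maximal probability of error. ∎
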